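# Optimal Base Samples for the Hypervolume Knowledge Gradient: Sharp Rates for Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hypervolume Knowledge Gradient (HV-KG) is maximized by replacing its expectation with an average over $N$ fixed base samples. Daulton, Balandat and Bakshy (2023, Theorem 7.1) state that this approximation is consistent and, at a fixed tolerance, converges exponentially fast. We determine how accurate it can be made. For $M$ objectives, we construct weighted base samples whose error is $O(\sqrt H\,N^{-1/2-3/(2M)})$ uniformly over the candidates. Here $H$ is a metric entropy, which is $O(d\log N)$ under the hypotheses of that theorem. The rate beats the Monte Carlo rate for every $M$, and the failure probability at a fixed tolerance is zero beyond a finite sample size. For $M\ge2$ and $3\le H\le N^{(M-1)/(2M)}$, we prove a lower bound that matches in both $N$ and $H$ for every model-independent choice of samples and weights. We also show that the exponential rate claimed for i.i.d. samples fails when $M\ge3$.

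## 1. Introduction

Many design problems involve several expensive objectives, which may be measured together, separately, or at reduced fidelity. HV-KG (Daulton et al., 2023) covers all of these cases by valuing an experiment through its effect on the best hypervolume attainable under the posterior mean.

This value is a Gaussian integral with no closed form. Sample average approximation (SAA) replaces it with a sum over $N$ fantasized outcomes. Each fantasy adds an entire candidate Pareto set to the optimization variables, so the accuracy obtained per fantasy governs the cost of the method.

Theorem 7.1 of Daulton et al. (2023) treats i.i.d. base samples, a compact design space, and a Gaussian process (GP) prior with continuously differentiable mean and covariance. It asserts almost sure convergence of (i) the optimal value and (ii) the maximizers. It also asserts (iii) that a maximizer lies beyond a fixed distance from the optimal set with probability at most $Ke^{-cN}$, for unspecified constants. It does not say how many fantasies a given accuracy requires, or whether other base samples would do better.

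**Contributions**

1. We give base samples with a finite-sample error bound that is polynomially faster than Monte Carlo (Theorem 6.1). The bound covers batch, decoupled and multi-fidelity evaluations. For independent objectives it does not depend on the Pareto set size.
2. We prove that its dependence on the sample size and on the entropy is minimax optimal, even for the suboptimality of the selected candidate (Theorem 6.2).
3. We disprove part (iii) of the earlier theorem for every $M\ge3$ (Proposition 4.1).
4. We show that HV-KG is non-negative for independent objectives, a question left open by Daulton et al. (2023, Appendix C).

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure, and $\nu F=\int F\,d\nu$. Positive constants $c,C$ may change between occurrences. They depend only on the number $M$ of objectives and the number $s$ of observations defined below.

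### 2.1. The Hypervolume Knowledge Gradient

For a matrix $Y$ with rows $y_k\in\mathbb R^M$ and a reference point $r$, let
$$\mathrm{HV}(Y)=\operatorname{vol}\{z>r:\ z\le y_k\text{ for some }k\}.$$

Let $f$ be an $M$-output GP on $\mathcal X$ with posterior means $\mu^{(m)}$ and standard deviations $\sigma^{(m)}$. An *action* $a\in\mathcal A$ returns $s$ scalar observations $y_a$, jointly Gaussian with $f$. The *standard setting* is that of the earlier theorem, where $\mathcal A=\mathcal X$ and $s=M$. A batch of $q$ designs has $s=qM$, and one decoupled evaluation has $s=1$.

We assume that the predictive covariance $L_aL_a^\top$ of $y_a$ is nonsingular, as the usual reparameterization requires. This is automatic with positive noise. With $L_a$ the Cholesky factor and $y_a=\mathbb Ey_a+L_a\epsilon$, the updated mean is
$$\mu(x)+B_a(x)\epsilon,\qquad B_a(x)=\operatorname{Cov}(f(x),y_a)L_a^{-\top}.$$
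By the law of total variance, the $m$th row satisfies $|B_a^{(m)}(x)|\le\sigma^{(m)}(x)$. HV-KG is the function $\alpha$ given by
$$G(a,\epsilon)=\sup_{X\subseteq\mathcal X,\ |X|\le N_p}\mathrm{HV}\big(\mu(X)+B_a(X)\epsilon\big),\qquad \alpha(a)=\gamma G(a,\cdot)-\psi^*,$$
where $\psi^*=G(a,0)$ does not depend on $a$.

The objectives are *independent* if they have independent GPs and independent noise, as in Daulton et al. (2023). In that case each coordinate of $\epsilon$ moves only one objective. Put $\Gamma=1$ for independent objectives and $\Gamma=N_p^2$ otherwise.

### 2.2. Sample Average Approximation

An *$N$-point rule* is a possibly random probability measure $Q$ on $\mathbb R^s$ with at most $N$ atoms, chosen without reference to the GP. It defines
$$\hat\alpha(a)=QG(a,\cdot)-\psi^*.$$
This includes i.i.d. and quasi-Monte Carlo base samples. Since the weights are non-negative, every such estimator admits the one-shot optimization of Balandat et al. (2020).

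With $\alpha^*=\sup\alpha$, define
$$\mathrm{Err}=\sup_a|\hat\alpha(a)-\alpha(a)|,\qquad \mathrm{Reg}=\sup\{\alpha^*-\alpha(a):a\in\arg\max\hat\alpha\}.$$
Then $|\sup\hat\alpha-\alpha^*|\le\mathrm{Err}$ and $\mathrm{Reg}\le2\,\mathrm{Err}$.

### 2.3. Scale and Entropy

Let $v_m=\sup_x(\mu^{(m)}(x)-r^{(m)})_++\sup_x\sigma^{(m)}(x)$, assumed positive and finite. The *scale* of the problem is $V=\prod_mv_m$. Define
$$\operatorname{dist}(a,a')=\max_m\sup_x|B_a^{(m)}(x)-B_{a'}^{(m)}(x)|/v_m .$$
The *entropy* $H_N$ is the logarithm of the smallest size of an $N^{-2}$-net of $\mathcal A$ in this pseudometric.

In the standard setting with compact $\mathcal X\subset\mathbb R^d$ and a continuously differentiable kernel, $\operatorname{dist}(a,a')\le L|a-a'|$ for some $L$. Hence
$$H_N\le d\log\big(1+2LN^2\operatorname{diam}\mathcal X\big).\tag{1}$$

## 3. Related Work

The closest result is Theorem 7.1 of Daulton et al. (2023), which builds on Balandat et al. (2020) and Homem-de-Mello (2008). For general i.i.d. SAA, Oliveira and Thompson (2017) give $N^{-1/2}$ deviation bounds under heavy tails, and Nguyen et al. (2026) give rates without smoothness. Melnikov and Milz (2024) study randomized quasi-Monte Carlo for risk-averse problems, and Heitsch et al. (2013) analyze quasi-Monte Carlo for linear two-stage programs. Gaussian quantiles have been used as fantasies for the single-objective knowledge gradient; see Ungredda et al. (2022). We know of no earlier minimax rate for HV-KG.

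Katscher, Novak and Petras (1996) study optimal quadrature of multivariate convex functions on a cube. To our recollection, the exponents $2/s$ and $1/2+3/(2s)$ occur there for deterministic and non-adaptive randomized methods, and we claim no novelty for them at the level of a single integral. Matching moments within strata goes back to Haber (1967). Bourgain and Lindenstrauss (1988) combine it with concentration to approximate zonoids, and Kunsch and Rudolf (2019) and Chopin and Gerber (2022) give related confidence bounds for smooth integrands. Our rule follows these ideas. It also uses the two-point decomposition from Skorokhod embedding and the Edmundson–Madansky inequality (Madansky, 1959).

Quadrature lower bounds do not transfer directly to our problem. The hard integrands must be hypervolumes of posterior means, and their integration errors must change the selected design. Our construction meets both requirements. It uses Bakhvalov's classical argument about cells that contain no node, together with quadratic phases along arithmetic progressions, a familiar device from additive combinatorics (Gowers, 2001).

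## 4. The Limits of Independent Base Samples

Hypervolume grows like a polynomial of degree $M$ in $\epsilon$. One sample of size $N^{1/M}$ can therefore outweigh all the others, as is typical for stretched-exponential sums (Nagaev, 1969).

**Proposition 4.1.** *For every $M$ there is a problem in the standard setting with $\mathcal X=[-1,2]$, independent centered GPs with polynomial kernels, unit noise and arbitrary $N_p$, with the following property. HV-KG has a unique maximizer $x^*$, and with i.i.d. base samples every choice of SAA maximizer satisfies*
$$\mathbb P(|x_N^*-x^*|\ge3)\ge\exp(-CN^{2/M})\qquad\text{for all }N.$$

For $M\ge3$ this contradicts Theorem 7.1(iii) of Daulton et al. (2023). Their proof uses a Lipschitz modulus that is linear in $|\epsilon|$, and their Lemma B.2 asserts a finite moment generating function. Neither holds in this example.

## 5. A Convexity Approach

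### 5.1. Separate Convexity

Call a function *separately convex* if it is convex in each coordinate when the others are fixed.

**Lemma 5.1.** *$\mathrm{HV}(Y)$ is convex in each column of $Y$. For independent objectives, $G(a,\cdot)$ is separately convex and $\alpha(a)\ge0$.*

*Proof.* Take $r=0$ and integrate out coordinate $m$:
$$\mathrm{HV}(Y)=\int_{\mathbb R_+^{M-1}}\max\Big(\{0\}\cup\{y_k^{(m)}:y_k^{(-m)}\ge z\}\Big)\,dz.\tag{2}$$
Here $y_k^{(-m)}$ omits coordinate $m$. The integrand is convex in column $m$. For independent objectives, each coordinate of $\epsilon$ moves a single column affinely, and taking a supremum preserves convexity. Jensen's inequality, applied one coordinate at a time, gives $\gamma G(a,\cdot)\ge G(a,0)$. ∎

Formula (2) is a Lovász extension (Lovász, 1983) of a lower-dimensional hypervolume, whose submodularity is due to Ulrich and Thiele (2012). Independence is needed for non-negativity. A single design with $f=(1+\xi,1-\xi)$, $\xi\sim\mathcal N(0,1)$ and $r=0$ has $\alpha<0$.

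### 5.2. The Base Samples

Let $n=\lceil N^{1/s}/4\rceil$. The knots
$$t_j=\frac{j}{n-|j|},\qquad |j|<n,$$
divide $[-(n-1),n-1]$ into $2n-2$ intervals. A *cell* is a product of $s$ such intervals.

For an interval $I$, let $\gamma_I$ be the standard normal law conditioned on $I$, and let $m_I$ be its mean. Draw $U<m_I<W$ from the law proportional to $(w-u)\gamma_I(du)\gamma_I(dw)$ on $\{u<m_I<w\}$, and set
$$\pi_I=\frac{W-m_I}{W-U}\,\delta_U+\frac{m_I-U}{W-U}\,\delta_W .$$
For each cell $S=I_1\times\dots\times I_s$, let $\pi_S=\pi_{I_1}\otimes\dots\otimes\pi_{I_s}$, using fresh independent draws for every factor of every cell. Our rule is
$$Q_N=\sum_S\gamma(S)\,\pi_S+\Big(1-\sum_S\gamma(S)\Big)\delta_0 .$$
It has at most $(4n-4)^s+1\le N$ atoms.

## 6. Optimal Rates

**Theorem 6.1.** *For every problem as in Section 2, every $N\ge1$ and every $\delta\in(0,1)$, the rule $Q_N$ has the following properties.*

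*(i) With probability at least $1-\delta$,*
$$\mathrm{Err}\le C\,\Gamma V\sqrt{H_N+\log(2/\delta)}\;N^{-\frac12-\frac3{2s}}.$$

*(ii) For every realization, $\mathrm{Err}\le C\,\Gamma V N^{-2/s}$.*

*(iii) Suppose that $\mathcal A$ is a compact metric space and $\alpha$ is continuous. For $\varrho>0$, let $\Delta_\varrho>0$ be the least value of $\alpha^*-\alpha(a)$ over actions at distance at least $\varrho$ from $\arg\max\alpha$. If $N>(2C\Gamma V/\Delta_\varrho)^{s/2}$, then no such action maximizes $\hat\alpha$, for any realization.*

Under the hypotheses of the earlier theorem, values and maximizers therefore converge for every realization, and the probability in its part (iii) is eventually zero. By (1), the error is $O(\sqrt{d\log N}\,N^{-1/2-3/(2M)})$ with high probability. The exponent is $5/4$ for two objectives and $1$ for three. For one decoupled evaluation, (ii) gives $O(N^{-2})$ for any number of objectives and any design dimension.

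**Theorem 6.2.** *Let $M\ge2$. Consider problems in the standard setting with finite $\mathcal X$, independent GPs with smooth means and kernels, and $V=1$.*

*(i) Let $3\le H\le N^{(M-1)/(2M)}$. For every $N$-point rule there is such a problem, with $H_N\le H$ and $N_p\le CN^{3/2}$, for which*
$$\mathbb P\Big(\mathrm{Reg}\ge c\sqrt H\,N^{-\frac12-\frac3{2M}}\Big)\ge c .$$

*(ii) For every $N$ there is such a problem, with $H_N\le CN$ and $N_p=1$, for which every probability measure with at most $N$ atoms has $\mathrm{Reg}\ge cN^{-2/M}$.*

Let $\mathcal R(N,H)$ be the infimum over $N$-point rules of the worst-case $\mathbb E\,\mathrm{Reg}$. The worst case is over standard problems with independent objectives, $V\le1$, $H_N\le H$ and any $N_p$. Integrating the tail in Theorem 6.1(i) and combining the two theorems gives, for $M\ge2$,
$$\mathcal R(N,H)\asymp\begin{cases}\sqrt H\,N^{-\frac12-\frac3{2M}},&3\le H\le N^{\frac{M-1}{2M}},\\[2pt] N^{-\frac2M},&H\ge CN.\end{cases}$$
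The first range contains $H=d\log N$ for every fixed $d$ and all large $N$. Proofs are in Appendix A.

## 7. Discussion

Changing only the base samples and their weights makes the SAA of HV-KG minimax optimal, without enlarging the one-shot optimization problem. Parts (i) and (ii) of Theorem 6.1 also apply to the cost-weighted variants. Clamping adds the constant $\psi^*$ to the supremum defining $G$, which leaves the proof unchanged, and a cost of at least $\lambda$ divides the bounds by $\lambda$.

Several questions remain. We have not determined $\mathcal R(N,H)$ between the two ranges above. Theorem 6.2(i) lets $N_p$ grow with $N$, so a better bound for fixed $N_p$ is not excluded, nor is one for base samples adapted to the GP. Our constants grow quickly with $M$ and $s$, and we have not tested the rule at the small sample sizes used in practice.

## A. Theoretical Results

We first verify the counterexample. We then bound the integrands (Lemma A.1) and the quadrature error (Lemma A.2), which together give Theorem 6.1. Finally, we construct the hard problems of Theorem 6.2 using Lemmas A.3–A.5. Throughout, $r=0$ and $e_m$ is a coordinate vector.

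### A.1. Independent Base Samples

*Proof of Proposition 4.1.* Let $f^{(1)}(x)=x\xi_1$ and $f^{(m)}(x)=\xi_m$ for $m\ge2$, where the $\xi_m$ are independent standard normals. There are no previous data. Put $b(a)=a/\sqrt{1+a^2}$. After evaluating $a$, the updated means are $x\,b(a)\epsilon_1$ and $\epsilon_m/\sqrt2$.

Let $S_\pm=\sum_{i=1}^N(\pm\epsilon^i_1)_+\prod_{m\ge2}(\epsilon_m^i)_+$. Up to a positive factor that does not depend on $a$,
$$\hat\alpha(a)=\begin{cases}|b(a)|\,(2S_++S_-),&a\ge0,\\ |b(a)|\,(S_++2S_-),&a\le0.\end{cases}$$
Taking expectations shows that $\alpha$ is proportional to $|b|$, so $x^*=2$. If $S_->3S_+$, then
$$(S_++2S_-)/\sqrt2>2(2S_++S_-)/\sqrt5,$$
and $-1$ is the unique SAA maximizer.

Each summand of $S_+$ has mean $(2\pi)^{-M/2}<1/2$. By Markov's inequality, samples $2,\dots,N$ contribute at most $N$ to $S_+$ with probability at least $1/2$. Independently, $-\epsilon^1_1,\epsilon_2^1,\dots,\epsilon_M^1$ all exceed $(3N)^{1/M}$ with probability at least $\exp(-CN^{2/M})$. On both events, $S_->3N\ge3S_+$. ∎

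### A.2. Upper Bounds

Dividing objective $m$ by $v_m$ divides all hypervolumes by $V$, so we assume $v_m=1$. All updated means are then at most $1+|\epsilon|$, and the entries of $B_a$ lie in $[-1,1]$.

Let $\mathcal F$ be the class of separately convex $F:\mathbb R^s\to\mathbb R$ with $|F(\epsilon)|\le(1+|\epsilon|)^M$. Comparing slopes with unit increments bounds their one-sided partial derivatives by $2(2+|\epsilon|)^M$ in absolute value.

**Lemma A.1.** *For each $a$, we have $G(a,\cdot)=C\Gamma(F_1-F_2)$ for some $F_1,F_2\in\mathcal F$. Moreover,*
$$|G(a,\epsilon)-G(a',\epsilon)|\le M\operatorname{dist}(a,a')(1+|\epsilon|)^M.$$

*Proof.* Suppose that all entries of $Y$ are at most $R$. By (2), changing the entries of one column by at most $\eta$ changes $\mathrm{HV}$ by at most $\eta R^{M-1}$. Changing the columns in turn proves the second claim. For independent objectives, the first claim follows from Lemma 5.1 and $0\le G\le(1+|\epsilon|)^M$.

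For correlated objectives, fix $X$. Put $Y=\mu(X)+B_a(X)\epsilon$ and $\varphi(\epsilon)=\mathrm{HV}(Y)$. A step $\tau e_j$ with $|\tau|\le1$ adds to $Y$ a matrix $U$ with entries bounded by $|\tau|$. Let $U_m$ retain only column $m$ of $U$. By telescoping,
$$\mathrm{HV}(Y+U)-\mathrm{HV}(Y)-\sum_m\big[\mathrm{HV}(Y+U_m)-\mathrm{HV}(Y)\big]$$
is the sum over $l<m$ of the mixed differences of $\mathrm{HV}$ in the directions $U_l,U_m$ at $Y+\sum_{l'<l}U_{l'}$.

Each mixed difference is the integral, over $z\in(0,2+|\epsilon|]^M$, of the corresponding difference of the indicator that $z$ is dominated. This integrand is bounded by 2. It vanishes unless $z_l$ and $z_m$ each lie in a union of $N_p$ intervals of length at most $|\tau|$. The mixed difference is therefore at most $2N_p^2\tau^2(2+|\epsilon|)^{M-2}$ in absolute value.

Adding the expansions for $U$ and $-U$ and using convexity in each column gives
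$$\varphi(\epsilon+\tau e_j)+\varphi(\epsilon-\tau e_j)-2\varphi(\epsilon)\ge-2M^2N_p^2\tau^2(2+|\epsilon|)^{M-2}.$$
For $M\ge2$, the function $\Pi=(1+|\epsilon|^2)^{M/2}$ lies in $\mathcal F$ and satisfies $\partial_j^2\Pi\ge c(2+|\epsilon|)^{M-2}$. Thus the continuous function $\varphi+CN_p^2\Pi$ has a non-negative lower symmetric second derivative along each axis, so it is separately convex. Its supremum over $X$ is $G(a,\cdot)+CN_p^2\Pi$, which gives the decomposition. ∎

**Lemma A.2.** *Every realization satisfies $Q_N(1+|\cdot|)^M\le C$ and $|Q_NF-\gamma F|\le CN^{-2/s}$ for all $F\in\mathcal F$. For each $F\in\mathcal F$, with probability at least $1-\delta$,*
$$|Q_NF-\gamma F|\le C\sqrt{\log(2/\delta)}\,N^{-\frac12-\frac3{2s}}.$$

*Proof.* **Intervals.** Let $\rho_I=\min_{t\in I}(1+|t|)$. For $0\le j\le n-2$ we have $1+t_j=n/(n-j)$ and $t_{j+1}-t_j=(1+t_j)(1+t_{j+1})/n$. By symmetry and Gaussian decay, every interval satisfies
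$$\max_{t\in I}(1+|t|)\le2\rho_I,\qquad |I|\le\frac{2\rho_I^2}n,\qquad \gamma(I)\le\frac{C\rho_I^{-M-4}}n.\tag{3}$$
The function $\prod_j(1+|\epsilon_j|)^M$ dominates $(1+|\epsilon|)^M$ and varies by a bounded factor on each cell. This proves the moment bound. The region outside the cells, together with the atom at $0$, contributes at most $Cn^{-2s-2}$ to the error, by Gaussian tail decay.

**Unbiasedness in a cell.** Every realization of $\pi_I$ has mean $m_I$. Put
$$b=\int(m_I-u)_+\gamma_I(du)=\int(w-m_I)_+\gamma_I(dw).$$
The normalizing constant in the law of $(U,W)$ equals $b$. Hence, for bounded $\varphi$,
$$\mathbb E\,\pi_I\varphi=\frac1b\iint_{u<m_I<w}\big[(w-m_I)\varphi(u)+(m_I-u)\varphi(w)\big]\gamma_I(du)\gamma_I(dw)=\gamma_I\varphi .$$
The cell errors $\gamma(S)\pi_SF-\int_SF\,d\gamma$ are therefore independent and centered.

**Ranges of the cell errors.** Let $\lambda_I^-=\delta_{m_I}$, and let $\lambda_I^+$ be the law on the endpoints of $I$ with mean $m_I$. Denote their products over a cell by $\lambda_S^\pm$. Any law on $I$ with mean $m_I$ integrates a convex function to a value between those given by $\lambda_I^-$ and $\lambda_I^+$. Applying this one coordinate at a time gives $\lambda_S^-F\le\pi_SF\le\lambda_S^+F$. Each cell error thus lies in a deterministic interval that contains $0$ and has length
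$$\ell_S=\gamma(S)(\lambda_S^+F-\lambda_S^-F).$$
Let $\rho_S=\prod_j\rho_{I_j}$. By (3) and the derivative bound, $F$ oscillates by at most $C\rho_S^{M+2}/n$ on $S$. Consequently
$$\ell_S\le Cn^{-s-1}\quad\text{for every cell }S.\tag{4}$$

**Sum of the ranges.** Put $\lambda^\pm=\sum_I\gamma(I)\lambda_I^\pm$. Let $\varphi$ be convex on $\mathbb R$ with $|\varphi(t)|\le A(1+|t|)^M$. Write $\varphi'$ for its right derivative and $\varphi''$ for the associated measure. For $I=[u,w]$,
$$(\lambda_I^+-\lambda_I^-)\varphi\le|I|\,(\varphi'(w)-\varphi'(u)).$$
By (3),
$$(\lambda^+-\lambda^-)\varphi\le Cn^{-2}\int(1+|t|)^{-M-2}\varphi''(dt)\le CAn^{-2},$$
where the last step uses $\varphi''((j,j+1])\le CA(1+|j|)^M$ for $j\in\mathbb Z$. Now telescope:
$$\sum_S\ell_S=\sum_{j=1}^s\Big[(\lambda^+)^{\otimes(j-1)}\otimes(\lambda^+-\lambda^-)\otimes(\lambda^-)^{\otimes(s-j)}\Big]F\le Cn^{-2}.\tag{5}$$
Here we applied the one-dimensional bound with $A=\prod_{i\ne j}(1+|\epsilon_i|)^M$, and used $\lambda^\pm(1+|\cdot|)^M\le C$, which follows from (3).

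Since $n\ge N^{1/s}/4$, (5) gives the bound for every realization. Together, (4) and (5) give $\sum_S\ell_S^2\le Cn^{-s-3}$. Hoeffding's inequality then gives the probabilistic bound. ∎

*Proof of Theorem 6.1.* Part (ii) follows from Lemmas A.1 and A.2. Part (iii) follows from (ii) and $\mathrm{Reg}\le2\,\mathrm{Err}$.

For (i), apply Lemma A.2 with failure probability $\delta/(2e^{H_N})$ to the two functions $F_1,F_2$ of each action in a smallest $N^{-2}$-net. By the second claim of Lemma A.1 and the moment bound, passing from the net to all of $\mathcal A$ costs at most $CN^{-2}$. This is absorbed because $1/2+3/(2s)\le2$. ∎

### A.3. Lower Bounds

A *moving point* is a map $\epsilon\mapsto(p_m+b_m\epsilon_m)_{m\le M}$ with slopes $b_m>0$ and intercept $p$. A *block* is a nonempty finite set of moving points.

**Lemma A.3.** *For any finite list of blocks there is a problem in the standard setting, with independent smooth GPs and one design for each point of each block, with the following property. After any design of a block is evaluated, the updated means are that block's points at $\epsilon$ together with the intercepts of all other blocks. Moreover, $H_N$ is at most the logarithm of the number of blocks.*

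*Proof.* Give each block an independent standard normal vector $\xi$. At each of its designs put $f^{(m)}=p_m+b_m\xi_m$, observed without noise. An evaluation reveals $\xi=\epsilon$ for its own block and nothing about the others. Designs in the same block therefore have the same $B_a$. Place the designs at distinct points of $\mathbb R^d$, and interpolate the intercepts and the coefficients of the Gaussian variables by polynomials. ∎

For Theorem 6.2(i), we slide three staircase fronts past each other, each carrying a pattern of small cubes. Their triple overlaps form bumps in $\epsilon$, many of which the rule must miss. Repeating this in about $H$ disjoint windows lets the errors add up.

**Parameters.** Put
$$g=\lfloor(H/3)^{1/(M-1)}\rfloor,\qquad k=\lceil2N^{1/M}/g\rceil,\qquad n=gk,\qquad h=1/n.$$
This $n$ is unrelated to that of Section 5.2. The assumption on $H$ gives $1\le g^2\le N^{1/M}$. Hence $k\ge2g$ and $2N^{1/M}\le n\le3N^{1/M}$. Define
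$$\mathbb L(R)=\Big\{i\in(2\mathbb Z)^M:\ \textstyle\sum_mi_m=0,\ |i|_\infty\le R\Big\}.$$
Choosing the first $M-1$ coordinates freely with $|i_m|\le R/(M-1)$ shows that $|\mathbb L(R)|\ge c(1+R)^{M-1}$. Let $\mathcal W=\mathbb L(g-1)$, $\mathcal O=\mathbb L(2n)$ and $J=|\mathcal W|$. Then
$$cg^{M-1}\le J\le g^{M-1}\le H/3.$$

**Points.** Draw $\zeta$ uniformly from $[0,1]^M$, and write $\omega=\epsilon-22\cdot\mathbf 1-\zeta$. For a *window* $w\in\{-g,\dots,g\}^M$, a *layer* $\beta\in\{-1,0,1\}$ and $i\in\mathbb Z^M$, put
$$P_{w,\beta,i}=20\cdot\mathbf 1+(4+\beta)\omega+D_w(\omega)+hi,\qquad D_w(\omega)_m=\omega_m^2-(\omega_m-w_m/g)^2 .$$
Each coordinate of $D_w$ is affine in $\omega_m$, so these are moving points. We use three kinds of points.

- The *base points* are the $P_{w,\beta,i}$ with $|i|_\infty\le3n$ and $\sum_mi_m<0$, for all windows and layers.
- The *optional points* are the $P_{w,\beta,i}$ with $w\in\mathcal W$ and $i\in\mathcal O$.
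- The *calibration points* are $K_t=(1+(7+t)\epsilon_1,\ 1+\epsilon_2/4,\dots,1+\epsilon_M/4)$ for $t\ge0$.

Base and optional points have slopes in $[1,7]$. Their intercepts are at most $20-22+3=1$ in each coordinate.

Let $Z=Z(\epsilon)\subset\mathbb R^M$ be the region weakly dominated by the fixed point $\mathbf 1$, by $K_0$, or by a base point. To each optional point attach the cube $T_{w,\beta,i}=P_{w,\beta,i}+(-h,0]^M$.

**Lemma A.4.** *Let $P_{w,\beta,i}$ be optional.*

*(a) The region that it dominates is contained in $Z\cup T_{w,\beta,i}$.*

*(b) If $|\omega-w/g|_\infty\ge1/g$, that region is contained in $Z$.*

*(c) If $|\omega-w/g|_\infty\le1/(2g)$, then $T_{w,\beta,i}\subset\mathbb R_+^M$, and no point of this cube is dominated by $\mathbf 1$, by $K_0$, or by a base point of layer $\beta$.*

*Proof.* (a) Each $P_{w,\beta,i-e_m}$ is a base point.

(b) Choose $m$ with $|\omega_m-w_m/g|\ge1/g$. Let $w'=w\pm e_m$ be the neighboring window in the direction of $\omega$. Then $D_{w'}-D_w\ge g^{-2}e_m\ge he_m$. Hence the base point $P_{w',\beta,i-e_m}$ dominates $P_{w,\beta,i}$.

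(c) Here $|\omega|_\infty\le1$. All coordinates in the cube exceed $20-7-1-3=9$, while the second coordinate of $K_0$ is at most $7$. Also $D_w\ge D_{w'}$ coordinatewise for every window $w'$, so it suffices to consider base points $P_{w,\beta,i'}$ of the same window. Such a point dominates part of the cube only if $i'\ge i$. This is impossible because $\sum_mi'_m<0=\sum_mi_m$. ∎

**Patterns.** A pattern $u$ consists of vectors $u_{w,\beta}\in\{\pm1\}^{\mathcal O}$, one for each $w\in\mathcal W$ and each layer. Let $G_u(\epsilon)$ be the hypervolume of $\mathbf 1$, $K_0$, the base points, and the optional points with sign $+1$.

The sets $\{|\omega-w/g|_\infty<1/g\}$ for $w\in\mathcal W$ are disjoint. The cubes within one layer of one window are also disjoint. Lemma A.4(a) and (b) therefore give
$$G_u=\operatorname{vol}(Z\cap\mathbb R^M_+)+\sum_{w\in\mathcal W}\int_{\mathbb R_+^M\setminus Z}\bigg[1-\prod_{\beta}\Big(1-\sum_{i\in\mathcal O}\frac{1+u_{w,\beta}(i)}2\,\mathbb 1_{T_{w,\beta,i}}\Big)\bigg].\tag{6}$$

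Adding $K_t$ increases $G_u$ by exactly $t\chi$, where
$$\chi(\epsilon)=(\epsilon_1)_+\prod_{m\ge2}(1+\epsilon_m/4)_+ .$$
Indeed, for $\epsilon_1<0$ the point $K_0$ dominates $K_t$. For $\epsilon_1\ge0$, no point already present has a larger first coordinate than $K_0$.

Now fix a deterministic probability measure $Q$ with at most $N$ atoms, and put
$$\kappa=Q\chi/\gamma\chi\ge0,\qquad \nu=Q-\kappa\gamma .$$
By (6),
$$\nu G_u=\text{const}+\sum_{w\in\mathcal W}E_w(u_{w,-1},u_{w,0},u_{w,1}),\tag{7}$$
where $E_w$ is affine in each of its three arguments. Let $\mathcal T_w$ be the trilinear part of $E_w$.

**Lemma A.5.** *Put $\theta=k^{(M-1)/2}n^{-M-1}$. There are a constant $c_0\in(0,1)$ and a law on triples of sign vectors, not depending on $Q$ or $\zeta$, such that for every $w\in\mathcal W$,*
$$\mathbb P\big(|\mathcal T_w(u_{-1},u_0,u_1)|\ge c_0\kappa\theta\big)\ge c_0 .$$
*The probability is over $\zeta$ and the triple.*

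*Proof.* **Step 1: only progressions contribute.** The cubes $T_{w,-1,i^-}$, $T_{w,0,i}$ and $T_{w,1,i^+}$ can share a point only if
$$|i^--i-n\omega|_\infty<1\quad\text{and}\quad|i-i^+-n\omega|_\infty<1.$$
Then $|i^--2i+i^+|_\infty<2$. All coordinates are even, so $i^-=i+y$ and $i^+=i-y$ for some $y$. The three cubes then intersect in volume $h^M\Lambda_y$, where
$$\Lambda_y(\epsilon)=\prod_m\big(1-2|n\omega_m-y_m|\big)_+ .$$
Hence
$$\mathcal T_w=\sum_{i,\,i\pm y\in\mathcal O}\tau(i,y)\,u_{-1}(i+y)\,u_0(i)\,u_1(i-y),$$
where $8\tau(i,y)$ is the $\nu$-integral of the volume of the triple intersection within $\mathbb R_+^M\setminus Z$. Put $b(y)=\sum_i\tau(i,y)$ and $\|b\|^2=\sum_yb(y)^2$.

**Step 2: many coefficients are large.** Let $y\in kw+\mathbb L(k/4)$. Wherever $\Lambda_y>0$,
$$|\omega-w/g|_\infty\le\frac1{4g}+\frac h2\le\frac1{2g}.$$
By Lemma A.4(c), applied to all three layers, the whole triple intersection lies in $\mathbb R_+^M\setminus Z$. Thus $\tau(i,y)=h^M\nu\Lambda_y/8$ for every admissible $i$. Since $|y|_\infty\le n$, all $i\in\mathbb L(n)$ are admissible.

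The support of $\Lambda_y$ lies in $[21,24]^M$, so $\gamma\Lambda_y\ge ch^M$. If $Q\Lambda_y=0$, it follows that
$$|b(y)|\ge c\kappa\,n^{M-1}h^{2M}=c\kappa\,n^{-M-1}.$$
The support is a cube of side $h$ translated by $\zeta$, so $\mathbb P(Q\Lambda_y>0)\le Nh^M\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of these $y$ have $Q\Lambda_y=0$. There are at least $ck^{M-1}$ of them, so on this event $\|b\|\ge c\kappa\theta$. Condition on such a $\zeta$.

**Step 3: quadratic phases.** Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. Let $A\in\mathbb R^{M\times M}$ and $\xi\in\mathbb R^M$ have independent entries, uniform on $[0,1]$. Define
$$z_{-1}(i)=\mathrm e(i^\top Ai+\xi^\top i),\qquad z_0(i)=\mathrm e(-2i^\top Ai-\xi^\top i),\qquad z_1(i)=\mathrm e(i^\top Ai).$$
Extending $\mathcal T_w$ to complex vectors, we obtain
$$\Phi:=\mathcal T_w(z_{-1},z_0,z_1)=\sum_yb(y)\,\mathrm e(2y^\top Ay+\xi^\top y).$$
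Orthogonality gives $\mathbb E|\Phi|^2=\|b\|^2$. A quadruple contributes to $\mathbb E|\Phi|^4$ only if
$$y_1+y_2=y_3+y_4\quad\text{and}\quad y_1y_1^\top+y_2y_2^\top=y_3y_3^\top+y_4y_4^\top.$$
These equations imply $(y_1-y_2)(y_1-y_2)^\top=(y_3-y_4)(y_3-y_4)^\top$, and therefore $\{y_1,y_2\}=\{y_3,y_4\}$. So $\mathbb E|\Phi|^4\le2\|b\|^4$. The Paley–Zygmund inequality gives $\mathbb P(|\Phi|^2\ge\|b\|^2/2)\ge1/8$.

**Step 4: rounding to signs.** Let $x_\beta$ be the real or the imaginary part of $z_\beta$, chosen by three independent fair coins. By trilinearity, $|\mathcal T_w(x_{-1},x_0,x_1)|\ge|\Phi|/8$ with conditional probability at least $1/8$. Given the $x_\beta$, draw independent signs $u_\beta(i)$ with means $x_\beta(i)/2$.

Each centered sign is bounded by $3/2$ and has variance at least $3/4$. Its fourth moment is therefore at most three times its squared variance. Any real linear form $\Sigma$ in these signs consequently satisfies
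$$\mathbb E\Sigma^4\le8\big[(\mathbb E\Sigma)^4+3(\operatorname{Var}\Sigma)^2\big]\le24(\mathbb E\Sigma^2)^2.$$
Paley–Zygmund now gives $\mathbb P(|\Sigma|\ge|\mathbb E\Sigma|/2)\ge1/50$. Apply this three times, replacing $x_\beta/2$ by $u_\beta$ one layer at a time. With conditional probability at least $50^{-3}$,
$$|\mathcal T_w(u_{-1},u_0,u_1)|\ge|\mathcal T_w(x_{-1},x_0,x_1)|/64 .$$
Multiplying the probabilities in Steps 2–4 proves the lemma. The law of the triple involves neither $Q$ nor $\zeta$. ∎

*Proof of Theorem 6.2(i).* **The problem.** Draw a pattern $u$ using the law of Lemma A.5 in each window. For each of the $8^J$ sign arrays $\eta=(\eta_{w,\beta})$, let $\eta u$ be the pattern with components $\eta_{w,\beta}u_{w,\beta}$. Put
$$\bar G=\max_\eta\gamma G_{\eta u},\qquad t_\eta=\frac{\bar G-\gamma G_{\eta u}}{\gamma\chi},\qquad c_1=\frac{c_0}8,\qquad \Delta=\frac{c_0c_1J\theta}4 .$$

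The *ordinary block* $\eta$ consists of the base points, the optional points selected by $\eta u$, $K_0$ and $K_{t_\eta}$. Draw $\eta^\circ$ uniformly and independently. Add one *special block*, which copies block $\eta^\circ$ with $t_{\eta^\circ}$ increased by $\Delta/\gamma\chi$.

Apply Lemma A.3 with $N_p$ one more than the largest block size. Then
$$N_p\le C(gn)^M\le CN^{3/2},\qquad H_N\le\log(8^J+1)\le3J\le H.$$
All intercepts are dominated by $\mathbf 1$, which is an intercept in every block. The integrand of ordinary block $\eta$ is therefore $G_{\eta u}+t_\eta\chi$, and similarly for the special block. Their integrals are:

| Block | Under $\gamma$ | Under $Q$ |
|---|---|---|
| ordinary $\eta$ | $\bar G$ | $\nu G_{\eta u}+\kappa\bar G$ |
| special | $\bar G+\Delta$ | $\nu G_{\eta^\circ u}+\kappa\bar G+\kappa\Delta$ |

Hence $\mathrm{Reg}=\Delta$ whenever
$$\max_\eta\nu G_{\eta u}-\nu G_{\eta^\circ u}\ge2\kappa\Delta.\tag{8}$$
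If $\kappa>0$, then (8) makes every SAA maximizer suboptimal.

**The probability of (8).** By (7), the left side of (8) is a sum over windows of non-negative terms $d_w$. Here $d_w$ is the maximum of $E_w$ over its eight sign flips, minus its value at the flip chosen by $\eta^\circ$.

Let $\bar E_w$ be the average over the eight flips. The four flips with a given product of signs have average $\bar E_w\pm\mathcal T_w$, because the linear and bilinear terms cancel. The maximum is therefore at least $\bar E_w+|\mathcal T_w|$. At least one flip has value at most $\bar E_w$, so $d_w\ge|\mathcal T_w|$ with conditional probability at least $1/8$.

By Lemma A.5, each window has $d_w\ge c_0\kappa\theta$ with probability at least $c_1$. The number of such windows is at most $J$ and has mean at least $c_1J$. It is therefore at least $c_1J/2$ with probability at least $c_1/2$, and then (8) holds.

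**Conclusion.** The law of the problem does not depend on $Q$. For a random rule, Fubini's theorem gives a fixed problem with $\mathbb P(\mathrm{Reg}=\Delta)\ge c_1/2$. Moreover,
$$\Delta\ge c\,g^{M-1}k^{\frac{M-1}2}n^{-M-1}=c\,g^{\frac{M-1}2}n^{-\frac{M+3}2}\ge c\sqrt H\,N^{-\frac12-\frac3{2M}}.$$
Finally, $0\le G_u\le(1+7|\epsilon|)^M$ and $\Delta\le1$, so all calibration parameters are at most $C$. Thus $1\le V\le C$, and rescaling to $V=1$ changes only the constants. ∎

*Proof of Theorem 6.2(ii).* Now let $n=\lceil(2N)^{1/M}\rceil$. For $1\le j\le n$, put $p_j=1+j/n$ and $\varphi_j(t)=t^2-(t-p_j)^2$. For $i\in\{1,\dots,n\}^M$, take the moving point $(\varphi_{i_m}(\epsilon_m))_{m\le M}$. Form one block for every nonempty set $S$ of indices, and apply Lemma A.3 with $N_p=1$. Then $H_N\le n^M\log2\le CN$ and $V=4^M$.

All intercepts are negative, so block $S$ has integrand
$$G_S(\epsilon)=\max_{i\in S}\prod_m\big(\varphi_{i_m}(\epsilon_m)\big)_+ .$$
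The full block maximizes the integrand pointwise. Given $Q$, let $S$ contain, for each atom, one index that attains the full maximum there. Then $|S|\le N\le n^M/2$, and block $S$ maximizes $\hat\alpha$.

Fix $i\notin S$, and consider the cube on which $|\epsilon_m-p_{i_m}|\le1/(4n)$ for all $m$. There, $\varphi_{i_m}(\epsilon_m)$ is at least $1/2$ and exceeds every other $\varphi_j(\epsilon_m)$ by at least $1/(2n^2)$. The full integrand thus exceeds $G_S$ by at least $2^{-M}n^{-2}$ on this cube.

There are at least $n^M/2$ such cubes. They are disjoint, and each has Gaussian measure at least $cn^{-M}$. Hence $\mathrm{Reg}\ge cn^{-2}\ge cN^{-2/M}$, and rescaling to $V=1$ completes the proof. ∎
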